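# Sparse CAffNet: Order-Optimal Pruning of Sub-Constraints for Bounded Feasible Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

CAffNet enforces $m$ affine inequalities on $n$ network outputs by computing one projection for each constraint subset on a fixed list. For $m>n$, both CAffNet and CAffNet-Lite list all $\binom mn$ subsets of size $n$. We determine how short this list can be when feasibility must hold for all network weights and all non-empty, bounded feasible regions. For every $m>n\ge2$, the minimum length is

$$\Theta\!\left(\min\left\{1,\frac{\log(2\log_n m)}{n}\right\}\right)\binom mn ,$$

with absolute constants. Thus, for polynomially many constraints, a $\Theta(1/n)$ fraction is necessary and sufficient. For $m=2^{2^{\alpha n}}$ with fixed $0<\alpha\le1$, the optimal fraction tends to $\alpha$. The pruned network remains a universal approximator on compact domains when the constraints are continuous and strictly feasible. The construction is probabilistic. For polynomial $m$, it extends Pikhurko's $O(1/n)$ bound on Turán systems from simplices to all simple polytopes simultaneously.

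## 1. Introduction

**Table 1.** Lists of constraint subsets for $m>n\ge2$. The fraction is the share of $n$-subsets retained.

| Method | Feasible regions covered | Fraction |
|---|---|---|
| CAffNet, CAffNet-Lite (Zhao et al., 2026a;b) | Includes all bounded | $1$ |
| Omitting one fixed constraint from all subsets | All bounded | $1-n/m$ |
| Newman & Pavelka (2024), fixed $n\ge4$ | All bounded | $1-\Omega_n(m^{-n/(2^n-2)})$ |
| Pikhurko (2025) | Simplices | $O(1/n)$ |
| **This work** | **All bounded** | $\Theta(\min\{1,\log(2\log_n m)/n\})$, **optimal order** |

Closed-form constraint layers let a neural network respect safety constraints without calling a solver. HardNet-Aff (Min & Azizan, 2025) provides such a layer when the constraint matrix has full row rank. CAffNet (Zhao et al., 2026a) removes this assumption by trying every subset of at most $n$ constraints. However, the resulting list is long, and its authors identify scalability as future work. CAffNet-Lite (Zhao et al., 2026b) discards the subsets of intermediate size but keeps every $n$-subset.

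Feasibility requires only one vertex of the feasible region, and a polytope has many. Pruning the list is therefore a Turán problem: how few $n$-subsets can contain a vertex of every polytope? In fixed dimension, the box theorem of Erdős (1964) shows that almost nothing can be deleted as $m\to\infty$. Brown, Erdős & Sós (1973) show, in this language, that $\Theta(m^{5/2})$ subsets can be deleted when $n=3$. Newman & Pavelka (2024) give constructions in higher fixed dimensions. However, all of these delete a vanishing fraction of the list.

In contrast, large savings are known in growing dimension if only simplices must be covered. Such lists are Turán $(m,n+1,n)$-systems. Frankl & Rödl (1985) obtained density $O(\log n/n)$, and Pikhurko (2025) obtained $O(1/n)$, disproving a conjecture of de Caen. Gao et al. (2026) improved the constant, and Li et al. (2026) adapted the construction to a stronger covering condition. These conditions concern small sets of constraints, whereas a general feasible region may use all $m$ of them.

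The main contributions of this paper are:

1. **A sparse list for all bounded regions.** We construct a list of density $O(\log(2\log_n m)/n)$ that depends only on $m$ and $n$.
2. **A matching lower bound.** Products of a cube and a simplex force this order, capped at $1$. We also determine the leading constant when $n\to\infty$ and $\log\log m/\log n\to\infty$.
3. **A filling inequality.** We prove that a mod-2 cycle of polynomially many $k$-sets bounds a family smaller by a factor $\Omega(k)$, regardless of how many labels it uses.

## 2. Preliminaries

### 2.1. Notation

We write $\log$ for $\log_2$ and $[m]^{(k)}$ for the $k$-subsets of $[m]=\{1,\dots,m\}$. Elements of $[m]$ are called *labels*. The *density* of $Y\subseteq[m]^{(k)}$ is $|Y|/\binom mk$.

Two $k$-sets $B$ and $B-i+j$ are *adjacent*. The move between them *drops* $i$ and *adds* $j$, and $B-i$ is their *ridge*. A family is *connected* if its adjacency graph is connected. It is *thin* if no $(k-1)$-set lies in three members. In a thin family, each member has at most one neighbor that drops a given label.

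The *boundary* $\partial Y$ consists of the $(k-1)$-sets lying in an odd number of members of $Y$. A *cycle* has empty boundary. We write $\oplus$ for symmetric difference. The *excess* is $\operatorname{exc}(Y)=|\bigcup Y|-k$, which is less than $|Y|$ when $Y$ is connected.

A *labelled polytope* is a simple polytope $P$ whose facets have distinct labels. We identify each vertex with the set of labels of its facets. The resulting family $V(P)$ is a thin, connected cycle, so it has no non-empty proper subcycle.

### 2.2. CAffNet

Let $\mathcal S=\{y\in\mathbb R^n:Ay\le b\}$, where $A$ has $m$ rows. Both $A$ and $b$ may depend on the input. For a set $\gamma$ of at most $n$ rows, CAffNet forms the candidate

$$\mathcal P_\gamma=A_\gamma^\dagger b_\gamma+(I-A_\gamma^\dagger A_\gamma)(f_\theta+w_\phi), \tag{1}$$

where $f_\theta$ and $w_\phi$ are network outputs. It returns $f_\theta$ if that point is feasible, and otherwise a feasible candidate nearest to $f_\theta$.

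### 2.3. Counting and Probability Tools

**(T1)** In a graph of maximum degree at most $\Delta\ge1$, a vertex lies in at most $\Delta^{2(t-1)}$ connected sets of size $t$. This follows by traversing a spanning tree.

**(T2)** There are at most $f^{\ell(\ell+1)f}$ combinatorial types of simplicial $\ell$-polytopes with $f$ labelled vertices (Goodman & Pollack, 1986). By duality, the $\ell$-dimensional labelled polytopes with $f$ facets and labels in $[N]$ yield at most $N^{3\ell^2f}$ families $V(P)$.

**(T3)** A binomial variable with mean $\mu$ is at most $\mu-\xi$ with probability at most $e^{-\xi^2/(2\mu)}$. It is at least $\mu+\xi$ with probability at most $(1+\xi/\mu)^{-\xi/2}$. These are Chernoff bounds.

**(T4)** A uniformly random map $h:[m]\to[M]$ fails to be injective on a given $k$-set with probability at most $k^2/(2M)$. Conditional on injectivity, the image is uniform in $[M]^{(k)}$.

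## 3. Methods

In this section, we reduce pruning to a combinatorial condition and state the optimal bounds. Throughout, $m>n\ge2$.

### 3.1. Pruned Constraint Decomposition

**Definition 3.1 (Valid List).** A family $\Gamma$ of subsets of $[m]$, each of size at most $n$, is *valid* if the following holds. Whenever $\mathcal S$ is non-empty and bounded, and for all $f_\theta,w_\phi\in\mathbb R^n$, either $f_\theta$ or some $\mathcal P_\gamma$ with $\gamma\in\Gamma$ lies in $\mathcal S$. We define

$$\delta(m,n)=\min_{\Gamma\text{ valid}}|\Gamma|\Big/\binom mn .$$

As in CAffNet, constraints may be redundant or linearly dependent, and $\mathcal S$ may have empty interior. The following criterion is proved in Appendix A.

**Lemma 3.2 (Vertex Criterion).** *The following are equivalent:*

1. *$\Gamma$ is valid.*
2. *$\Gamma$ meets $V(P)$ for every $n$-dimensional labelled polytope $P$ with labels in $[m]$.*
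3. *Whenever $\mathcal S$ is non-empty and bounded, some $n$-set $\gamma\in\Gamma$ has $A_\gamma$ invertible and $A_\gamma^{-1}b_\gamma\in\mathcal S$.*

Hence, a shortest valid list contains only $n$-sets, and $\delta(m,n)\le1$.

### 3.2. Optimal Number of Sub-Constraints

**Theorem 3.3 (Optimal Pruning).** *There are absolute constants $c,C>0$ such that, for all $m>n\ge2$,*

$$c\min\left\{1,\frac{\log(2\log_n m)}n\right\}\le\delta(m,n)\le C\min\left\{1,\frac{\log(2\log_n m)}n\right\}.$$

For very large $m$, the leading constant is one.

**Theorem 3.4 (Sharp Asymptotics).** *Let $\lambda=\log\log m$. There is an absolute constant $C$ such that, for all $m>n\ge2$,*

$$\min\{n,\lambda\}-C\log n\;\le\; n\,\delta(m,n)\;\le\;\lambda+C\big(\sqrt{\lambda\log n}+\log n\big).$$

The lower bounds are proved in Appendix B, and the upper bounds in Appendices D and E. A random list of density $1/n$ handles the polytopes whose facets all have many vertices. To handle the others, we need short descriptions of their small faces. The next lemma, proved in Appendix C, supplies them.

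**Lemma 3.5 (Filling Small Cycles).** *Fix an integer $r\ge1$, and let $k$ be sufficiently large in terms of $r$. Every cycle $Z$ of $k$-sets with $|Z|\le k^r$ is a disjoint union of cycles $\partial W_i$, where each $W_i$ is a connected family of $(k+1)$-subsets of $\bigcup Z$ and*

$$|W_i|\le\frac{2r}{k}\,|\partial W_i|.$$

For comparison, the standard random-cone argument (Meshulam & Wallach, 2009; Gromov, 2010) fills a cycle on $N$ labels with at most $(1-k/N)|Z|$ sets. We apply that argument locally, on a subfamily found by a random walk.

Pruning also preserves expressive power under strict feasibility, as shown in Appendix F.

**Theorem 3.6 (Universal Approximation).** *Let $\mathcal X$ be a compact input domain on which $A$ and $b$ are continuous. Suppose each $\mathcal S(x)$ is bounded and contains a point satisfying all inequalities strictly. If the networks $f_\theta$ are dense in $\mathcal C(\mathcal X,\mathbb R^n)$, then CAffNet with any valid list uniformly approximates every continuous feasible target.*

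**Remark 3.7 (Boundedness).** Without boundedness, no $n$-set $\gamma$ can be deleted. Assign the inequalities $y\le0$ to the rows in $\gamma$ and $0^\top y\le1$ to the others. For $f_\theta=(1,\dots,1)$ and $w_\phi=0$, only $\mathcal P_\gamma$ is feasible.

**Remark 3.8 (Scalability).** The lower bounds concern fixed lists of the candidates (1), with a guarantee for all weights. They do not apply to adaptive solvers. The upper bounds are existence results with large constants, so we claim no speedup in small dimensions.

## 4. Examples

### 4.1. Growth of the Number of Constraints

As $n\to\infty$, Theorems 3.3 and 3.4 give the following values.

| Number of constraints | Optimal fraction $\delta(m,n)$ |
|---|---|
| $n<m\le n^K$, fixed $K$ | $\Theta_K(1/n)$ |
| $m=2^n$ | $\Theta(\log n/n)$ |
| $m=\lceil2^{2^{\alpha n}}\rceil$, fixed $0<\alpha\le1$ | $\alpha+o(1)$ |

### 4.2. Convex Combination Constraints

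Let $p_1,\dots,p_{2d+1}$ affinely span $\mathbb R^d$, with $d\ge2$. The convex coefficients representing a point of their hull form a bounded region defined by $2d+1$ inequalities in a $d$-dimensional affine space. By Lemma 3.2, one such representation vanishes on a member of a shortest valid list.

Taking complements gives a sparse Carathéodory theorem: *an $O(1/d)$ fraction of the $(d+1)$-subsets, chosen before the points are known, spans simplices that cover the entire convex hull.*

## 5. Conclusion

We determined, up to absolute constants, the number of sub-constraints that CAffNet needs on bounded feasible regions. For polynomially many constraints, the list of $n$-subsets can be shortened by a factor of order $n$ and no further. Explicit lists and the leading constant in this regime remain open.

## References

- Brown, W. G., Erdős, P., and Sós, V. T. On the existence of triangulated spheres in 3-graphs, and related problems. *Period. Math. Hungar.* 3, 1973.
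- Erdős, P. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.
- Frankl, P. and Rödl, V. Lower bounds for Turán's problem. *Graphs Combin.* 1, 1985.
- Gao, J., Kuang, P., Pikhurko, O., and Wang, Y. An improved bound on the minimum size of Turán $(r+1,r)$-systems. arXiv:2608.23967, 2026.
- Goodman, J. E. and Pollack, R. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete Comput. Geom.* 1, 1986.
- Gromov, M. Singularities, expanders and topology of maps. Part 2. *Geom. Funct. Anal.* 20, 2010.
- Li, H., Ma, J., Wang, T., Zhang, Y., and Zhu, T. On a hypergraph Turán problem of Balogh–Bohman–Bollobás–Zhao. arXiv:2606.12133, 2026.
- Meshulam, R. and Wallach, N. Homological connectivity of random $k$-dimensional complexes. *Random Structures Algorithms* 34, 2009.
- Min, Y. and Azizan, N. HardNet: Hard-constrained neural networks with universal approximation guarantees. Preprint, 2025.
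- Newman, A. and Pavelka, M. A conditional lower bound for the Turán number of spheres. arXiv:2403.05364, 2024.
- Pikhurko, O. Constructions of Turán systems that are tight up to a multiplicative constant. arXiv:2406.07443, 2025.
- Zhao, Y., Lee, J., Jeon, J., and Yong, S. Z. CAffNet: Hard constraint-affine neural networks. *ICML*, 2026a. arXiv:2605.24437.
- Zhao, Y., Lee, J., Jeon, J., and Yong, S. Z. Learning safe-by-design neural network controllers. arXiv:2605.26534, 2026b.

## A. Proof of Lemma 3.2 (Vertex Criterion)

**(1) implies (2).** Describe $P$ by its facet inequalities, using $0^\top y\le1$ for unused labels. Choose $z\ne0$ that is not orthogonal to any nonzero subspace $\ker A_\gamma$. Set $w_\phi=0$ and $f_\theta=tz$. For large $t$, both $f_\theta$ and every candidate with $\operatorname{rank}A_\gamma<n$ lie outside $P$. A feasible candidate therefore has rank $n$, and its index set belongs to $V(P)$.

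**(2) implies (3).** Choose $b^{(j)}\to b$ with $b^{(j)}>b$, such that no $n+1$ of the equations in $Ay=b^{(j)}$ have a common solution. This excludes only finitely many proper subspaces. Each perturbed region is bounded and full-dimensional, with exactly $n$ tight constraints at each vertex. It is therefore a labelled polytope, and some $\gamma_j\in\Gamma$ gives one of its vertices. Pass to a subsequence on which $\gamma_j$ is constant and take the limit.

**(3) implies (1).** If $A_\gamma$ is invertible, then $\mathcal P_\gamma=A_\gamma^{-1}b_\gamma$. ∎

## B. Proof of the Lower Bounds in Theorems 3.3 and 3.4

Let $\Gamma\subseteq[m]^{(n)}$ be valid, with density $\delta$. A random $(n+1)$-set contains $(n+1)\delta$ members of $\Gamma$ on average. Every such set labels a simplex, so $\delta\ge1/(n+1)$.

Using the box argument of Erdős (1964), we show that, for integers $1\le a\le n$,

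$$\log_n m\ge8a2^a\quad\Longrightarrow\quad\delta>\frac a{n+1}. \tag{2}$$

Suppose instead that $\delta\le a/(n+1)$. Choose a uniform set $T$ of $n+1-a$ labels, and independent uniform labels $u_1,\dots,u_a$ outside $T$. Call the tuple *good* if its entries are distinct and

$$\{u_1,\dots,u_a\}\cup(T-i)\notin\Gamma\qquad\text{for all }i\in T.$$

There are at least $m/2\ge a^2$ labels outside $T$, so the entries are distinct with probability at least $1/2$. Given this, $U=T\cup\{u_1,\dots,u_a\}$ is uniform. By Markov's inequality, with probability at least $1/(a+1)$, at most $a$ labels $i\in U$ satisfy $U-i\in\Gamma$. Given such a $U$, the tuple contains all of these labels with probability at least $(n+1)^{-a}$.

Thus, for some fixed $T$, the proportion of good tuples is at least

$$\frac1{2(a+1)(n+1)^a}\ge n^{-6a}.$$

Now sample two independent labels $u_j^0,u_j^1$ for each coordinate. By $a$ applications of Cauchy–Schwarz, all $2^a$ resulting tuples are good with probability at least $n^{-6a2^a}$. The probability that some $u_j^0=u_j^1$ is at most $2a/m$, which is smaller. Hence, we may take all $2a$ labels distinct and all tuples good.

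Label opposite facets of an $a$-cube by these pairs, and the facets of an $(n-a)$-simplex by $T$. If $a=n$, the simplex is a point and $T$ is unused. The product has no vertex in $\Gamma$, contradicting Lemma 3.2. This proves (2).

Finally, take the largest $a\in\{0,\dots,n\}$ with $8a2^a\le\log_n m$. Then $\delta\ge\max\{1,a\}/(n+1)$. Either $a=n$, or $\log_n m<16(a+1)2^a$. In the latter case, $\log(2\log_n m)=O(a+1)$ and $\lambda\le a+O(\log n)$. Both lower bounds follow. ∎

## C. Proof of Lemma 3.5 (Filling Small Cycles)

We first show, by induction on $|Z|$, that $Z=\partial W$ for some family $W$ on $\bigcup Z$ with $|W|\le2r|Z|/k$. Assume $Z\ne\emptyset$.

**Step 1: A subfamily with small boundary.** For each $(k-1)$-set, pair up the members of $Z$ containing it. This gives a $k$-regular graph on $Z$ in which the edges at each member drop distinct labels. Fix $B_0\in Z$ and let

$$\mathcal B=\{B\in Z:|B_0\setminus B|\le r\}.$$

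Run the random walk from $B_0$ for $\tau=\lceil\ln^2k\rceil$ steps. To visit a specified member outside $\mathcal B$, it must drop $r+1$ specified labels. Each step drops a given label with conditional probability at most $1/k$. The probability of ever leaving $\mathcal B$ is therefore at most

$$k^r(\tau/k)^{r+1}=o(1). \tag{3}$$

Put $\epsilon=1/(2r+2)$, and suppose every non-empty $Y\subseteq\mathcal B$ has at least $\epsilon k|Y|$ outgoing edges. We use the usual Cheeger argument. Let $\mu$ be the spectral radius of the transition matrix restricted to $\mathcal B$. Let $g$ be a corresponding nonnegative unit eigenvector, extended by zero. Integrating over the level sets of $g^2$ and applying Cauchy–Schwarz gives

$$\epsilon k\le\sum_{\text{edges }BB'}|g(B)^2-g(B')^2|\le k\sqrt{1-\mu^2}.$$

The probability of staying in $\mathcal B$ is then at most $k^{r/2}(1-\epsilon^2)^{\tau/2}=o(1)$, contradicting (3).

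Each set in $\partial Y$ is the ridge of an edge leaving $Y$. Hence, some non-empty $Y\subseteq\mathcal B$ has $|\partial Y|<\epsilon k|Y|$.

**Step 2: A local cone.** Define $u*Y=\{B+u:B\in Y,\ u\notin B\}$. Checking one set at a time gives

$$\partial(u*Y)=Y\oplus(u*\partial Y).$$

For uniform $u\in B_0$, we have $\mathbb E|u*Y|\le r|Y|/k$ and $\mathbb E|u*\partial Y|\le(r+1)|\partial Y|/k<|Y|/2$. Thus, some $u$ satisfies

$$\frac k{2r}|u*Y|+|u*\partial Y|<|Y|.$$

The cycle $Z'=Z\oplus\partial(u*Y)=(Z\setminus Y)\oplus(u*\partial Y)$ has size less than $|Z|-\frac k{2r}|u*Y|$. Adding $u*Y$ to a filling of $Z'$ completes the induction.

**Step 3: Connected components.** Choose a smallest filling $W$ on $\bigcup Z$. Its components $W_i$ have disjoint boundaries, which partition $Z$. Each $W_i$ is a smallest filling of its own boundary, so the bound just proved applies to it. ∎

## D. Proof of the Upper Bound in Theorem 3.4 (Sharp Asymptotics)

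Both upper bounds use the following reduction.

**Lemma D.1 (Small Facets Suffice).** *Suppose $\Gamma_1\subseteq[m]^{(n)}$ has density $\rho$ and meets $V(P)$ whenever the $n$-dimensional labelled polytope $P$ has a facet with fewer than $4n^4\ln m$ vertices. Then $\delta(m,n)\le\rho+2/n$.*

*Proof.* Sample each $n$-set independently with probability $1/n$. A remaining polytope with $f$ facets has at least $4fn^3\ln m$ vertices. By (T2), the sample misses some remaining polytope with probability at most $\sum_{f>n}m^{3n^2f-4n^2f}<1/2$. Its density is at most $2/n$ with probability at least $1/2$. Add a suitable sample to $\Gamma_1$. ∎

Set

$$a=\lceil\lambda+4\log n+2\rceil,\qquad\mu=(\sqrt a+3\sqrt{\ln n})^2,\qquad M=n^3.$$

We may assume that $n$ is large, $\mu\le n$, and $a\le n-200\ln n$. Otherwise, $\delta\le1$ gives the claim.

A *pattern* consists of a set $D\subseteq[M]$ with $|D|\le a$ and a family $V(F)$. Here $F$ is a labelled polytope of dimension $\ell=n-|D|$, with at most $2\ell$ facets and labels in $[M]\setminus D$. The *members* of the pattern are the sets $D\cup B$ with $B\in V(F)$. We first construct $\Gamma_0\subseteq[M]^{(n)}$ containing a member of every pattern.

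**Step 1: Covering each simplex $a$ times.** Sample $n$-sets independently with probability $\mu/(n+1)$. Whenever an $(n+1)$-set contains fewer than $a$ sampled sets, add all its $n$-subsets. By (T3), this happens to a given $(n+1)$-set with probability at most $n^{-4}$.

We can therefore fix an outcome $G_1$ of density at most $(\mu+1)/n$. For each $(n+1)$-set $U$, fix an $a$-set $E(U)\subseteq U$ such that $U-i\in G_1$ for all $i\in E(U)$. By double counting, $G_1$ has density at least $a/(n+1)$.

**Step 2: Covering all patterns.** Sample $G_2$ with probability $p=200\ln n/(n-a)$. The expected density of $G_2\setminus G_1$ is at most $400\ln n/n$. Let $G_3$ contain all members of all patterns missed by $G_1\cup G_2$. We bound the probability that a fixed $n$-set $B_0$ belongs to $G_3$.

*Case 1: $|V(F)|>\ell^5$.* By (T2), at most $n^\ell\cdot2\ell M^{6\ell^3}\le n^{21\ell^3}$ patterns of dimension $\ell$ contain $B_0$. Since $p\ell\ge200\ln n$, each is missed with probability at most $n^{-200\ell^4}$.

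*Case 2: $|V(F)|\le\ell^5$.* By Lemma 3.5, $V(F)=\partial W$ for a connected $W$ of size $t\le10|V(F)|/\ell$. The connected family $W^+=\{D\cup T:T\in W\}$ has a member $U\supset B_0$. By (T1), there are at most $M^{4t}$ choices for $(U,W^+)$.

Suppose the pattern avoids $G_1$. For each $i\in E(U)\setminus D$, the set $(U\setminus D)-i$ is not in $\partial W$, so it lies in another member of $W$. Different $i$ require different members. Therefore,

$$|D\setminus E(U)|\le|E(U)\setminus D|\le t-1,$$

where the first inequality uses $|D|\le a$. This leaves at most $M^{2t}$ choices for $D$. Since $W^+$ and $D$ determine the pattern, there are at most $n^{18t}$ relevant patterns. Each is missed by $G_2$ with probability at most $n^{-20t}$.

Summing both cases gives $\Pr(B_0\in G_3)=O(n^{-2})$. Hence, some $\Gamma_0=G_1\cup G_2\cup G_3$ has density at most $(\mu+O(\log n))/n$.

**Step 3: Returning to $m$ labels.** For $h:[m]\to[M]$, define

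$$\Gamma_1=\{B\in[m]^{(n)}:|h(B)|<n\text{ or }h(B)\in\Gamma_0\}.$$

By (T4), we can choose $h$ so that the density increases by at most $1/(2n)$.

Suppose $V(P)$ avoids $\Gamma_1$ and $P$ has a facet with fewer than $2^a$ vertices. Starting from that facet, repeatedly pass to a facet of the current face containing at most half of its vertices. A face reached at codimension $j$ has fewer than $2^{a+1-j}$ vertices. The process therefore ends at a face $F$ of codimension at most $a$.

Every facet of $F$ contains more than half of its vertices. Thus, $F$ has fewer than $2\dim F$ facets, and any two share a vertex. Let $D$ label the facets of $P$ containing $F$. Any two labels from $D$ and the facets of $F$ occur together in a vertex of $P$, so $h$ is injective on these labels. Their image gives a pattern avoiding $\Gamma_0$, a contradiction.

Since $2^a\ge4n^4\ln m$, Lemma D.1 gives $n\delta(m,n)\le\mu+O(\log n)$, as required. ∎

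## E. Proof of the Upper Bound in Theorem 3.3 (Optimal Pruning)

We may assume that $n$ is large. If $\ln m>n^{1/7}$, then $\log n=O(\lambda)$ and $\lambda=O(\log(2\log_n m))$, so Theorem 3.4 suffices. Assume from now on that $\ln m\le n^{1/7}$.

We use Pikhurko's (2025) recursion on initial segments. His construction selects $(k-1)$-sets so that each non-exceptional $k$-set contains one. We need the selected sets to meet the boundary of every small thin *family* of non-exceptional sets. Throughout, $k$ exceeds a sufficiently large absolute constant.

### E.1. Structure of Small Thin Families

Given a family $Y$ of $k$-sets and a $(k+1)$-set $U$, let $q(U)$ count the members of $Y$ inside $U$. Call $U$ *heavy* if $q(U)\ge8\sqrt k$. An adjacent pair is *light* if its union is not heavy.

**Lemma E.1.** *If $Y$ is thin and $|Y|\le k^{11}$, then it has at most $200\sqrt k\,|Y|$ light pairs, and $\sum_{U\text{ heavy}}q(U)\le46|Y|$.*

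*Proof.* We claim that every non-empty subfamily has a member $B$ with the following property: all but at most $2\sqrt k$ of its neighbors in the subfamily lie inside at most $23$ sets of the form $B+u$.

Otherwise, start at any member $B_0$ and take $23$ steps, each dropping a label of $B_0$ and adding a label outside $B_0$. Before each step, at most $22$ labels of $B_0$ are missing, so more than $2\sqrt k$ neighbors add a label outside $B_0$. By thinness, at most $22$ of them drop a label outside $B_0$. There are thus at least $\sqrt k$ choices per step.

The endpoint determines the set of dropped labels, and their order determines the walk. This gives at least $k^{23/2}/23!>k^{11}$ endpoints, a contradiction.

Remove such members successively, and let each *mark* its at most $23$ sets. Each member forms at most $(2+23\cdot8)\sqrt k$ light pairs with later members. A heavy $U$ is marked by all its members except at most $2\sqrt k+1$, hence by at least $q(U)/2$ of them. Both bounds follow. ∎

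### E.2. Families with Few Labels

Call $Y\subseteq[N]^{(k)}$ *admissible* if it is thin and connected, $|Y|\le k^{11}$, and $N^{\operatorname{exc}(Y)}\le k^{3|Y|}$.

**Lemma E.2.** *There are absolute constants $c_0,d_0>0$ with the following property. Suppose $k<N\le e^{k^{1/3}}$ and $d_0\le d\le k^{1/7}$. Then there are $R\subseteq[N]^{(k-1)}$ and $X\subseteq[N]^{(k)}$, of densities at most $3d/k$ and $1/50$, such that:*

1. *Every $k$-set outside $X$ contains at most $2d$ members of $R$.*
2. *Every admissible $Y$ disjoint from $X$ satisfies $|\partial Y\cap R|\ge c_0d|Y|$.*

*Proof.* Put $\beta=1/400$, $c_0=\beta/200$, $\eta=c_0/200$, and $d_0=1000/\eta^2$. Sample the members of $R$ independently with probability $d/k$. We build $X$ in four steps.

**Step 1: Forcing a large boundary.** Sample $k$-sets into $X$ independently with probability $2\beta$. Consider each connected $W\subseteq[N]^{(k+1)}$ with $|\partial W|\ge k|W|/26$. If less than a $\beta$ fraction of $\partial W$ was sampled, add all of $\partial W$ to $X$. By (T1) and (T3), a given set is added with probability at most

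$$\sum_{t\ge1}N^{4t}e^{-\beta kt/104}=o(1).$$

By Lemma 3.5 with $r=13$, the family $X$ now contains at least a $\beta$ fraction of every cycle of size at most $k^{13}$.

Let $Y$ avoid $X$, with $|Y|\le k^{11}$, and let $Y'\subseteq[N]^{(k)}$ be a smallest family with $\partial Y'=\partial Y$. Then $|Y'|\le|Y|$. Since $|\partial Y|\le(k-1)^{13}$, Lemma 3.5 also gives $|Y'|\le26|\partial Y|/(k-1)$.

Every member of $X$ in the cycle $Y\oplus Y'$ belongs to $Y'$. Hence, $|Y'|\ge\beta(|Y|-|Y'|)$, and

$$|\partial Y|\ge\frac{\beta(k-1)}{52}|Y|\ge2c_0k|Y|. \tag{4}$$

**Step 2: Controlling degrees.** Add to $X$ every $k$-set whose number of subsets in $R$ lies outside $[(1-\eta)d,(1+\eta)d]$. By Chebyshev's inequality, the probability is at most $1/1000$.

**Step 3: Controlling heavy sets.** Call a $(k+1)$-set $U$ *bad* if some $Q\subseteq U$, of size $q\ge\sqrt k$, contains more than $\frac dk\binom q2+\eta dq$ pairs $\{i,j\}$ with $U-i-j\in R$.

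Put $z=(k+1)/q\ge1$. The deviation divided by the mean is at least $2\eta z$. By (T3), the probability for a fixed $Q$ is at most

$$(1+2\eta z)^{-\eta dq/2}\le(1+z)^{-\eta^2dq}\le(e^2z)^{-q}.$$

There are at most $(ez)^q$ choices of $Q$ of size $q$, so $U$ is bad with probability at most $2e^{-\sqrt k}$. Add all $k$-subsets of bad sets to $X$. Their expected density is at most $2Ne^{-\sqrt k}=o(1)$.

**Step 4: Controlling light pairs.** Add to $X$ all members of every admissible $Y$ that has at least $90|Y|$ light pairs with ridges in $R$.

A fixed $k$-set belongs to at most $k^{28t}$ admissible families of size $t$. Indeed, the extra labels can be chosen in at most $2k^{3t}$ ways. The adjacency graph on the resulting label set has degree at most $k^{12}$, so (T1) leaves at most $k^{24t}$ choices.

Distinct adjacent pairs in a thin family have distinct ridges. By Lemma E.1, a fixed family is therefore added with probability at most

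$$\left(\frac{200e\sqrt k}{90}\cdot\frac dk\right)^{90t}\le k^{-30t}.$$

This step adds expected density $o(1)$.

The total expected density of $X$ is at most $1/150$. By Markov's inequality, some outcome satisfies both stated density bounds. Property 1 follows from Step 2.

Finally, let $Y$ be admissible, disjoint from $X$, and of size $t$. Let $e_Y$ count its adjacent pairs, and let $e_R$ count those with ridge in $R$. Steps 3 and 4 and Lemma E.1 give

$$e_R\le\frac dk e_Y+46\eta dt+90t.$$

Thinness and Step 2 give $kt=|\partial Y|+2e_Y$ and $(1-\eta)dt\le|\partial Y\cap R|+2e_R$. Combining these with (4),

$$|\partial Y\cap R|\ge\frac dk|\partial Y|-93\eta dt-180t\ge c_0dt.\qquad∎$$

### E.3. Removing the Restriction on Labels

The next partition is the source of the factor $\log(2\log_n m)$.

**Lemma E.3.** *Let $\Delta,s\ge1$. Let $W$ be thin, and let $G$ be a spanning subgraph of its adjacency graph with maximum degree at most $\Delta$. There is a partition of $W$ into connected parts, cutting at most $(2+\log(8\Delta s^2))|W|$ edges of $G$, such that each part $Y$ satisfies one of the following:*

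1. *$\operatorname{exc}(Y)\le|Y|/s$.*
2. *Every label in $\bigcup Y$ lies in more than half of the members of $Y$.*

*Proof.* Put $L=8\Delta s^2$. We show that any part that is disconnected in $G$, or satisfies neither condition, can be split into non-empty $Y_1,Y_2$ by cutting at most $\min\{L,|Y_1|,|Y_2|\}$ edges.

The disconnected case is immediate. Otherwise, let $t=|Y|$, and let $Y_u$ consist of the members containing $u$. By thinness, at most $|Y_u|$ edges join $Y_u$ to $Y\setminus Y_u$. If $t<L$, split off a non-empty $Y_u$ of size at most $t/2$.

If $t\ge L$, use

$$\sum_{u\in\bigcup Y}|Y\setminus Y_u|=t\operatorname{exc}(Y)>t^2/s.$$

Fewer than $2t$ terms are nonzero, since each corresponding label changes along an edge of a spanning tree. Hence, more than $t/(2s)$ labels satisfy $|Y\setminus Y_u|\ge t/(4s)\ge2\Delta s$. Each edge crosses exactly two label cuts, and there are at most $\Delta t/2$ edges. One of these labels therefore has a cut of size at most $2\Delta s$, which gives the required split.

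Continue until no such part remains. At most $|W|/L$ splits have both sides of size at least $L$, and they cost at most $|W|$ in total. For every other split, charge one unit to each member of its smaller side. That side has size less than $L$, and a member's part at least halves between charges. Each member is thus charged at most $1+\log L$ times. ∎

**Lemma E.4.** *Suppose $k<m\le e^{k^{1/3}}$, and put $s=\log_k m$. There are $R\subseteq[m]^{(k-1)}$ of density $O(\log(2s)/k)$ and $X\subseteq[m]^{(k)}$ of density at most $1/4$ such that*

$$|\partial W\cap R|>|W|$$

*for every non-empty thin $W\subseteq[m]^{(k)}\setminus X$ with $|W|\le k^{11}$.*

*Proof.* Take $d=C_1\log(2s)$ for a large absolute constant $C_1$. Then $d_0\le d\le k^{1/7}$ for large $k$. Apply Lemma E.2 with $N=m$ to obtain $(R_1,X_1)$, and with $N=k^3$ to obtain $(R_2,X_2)$. For a random $h:[m]\to[k^3]$, set

$$\begin{aligned}
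R&=R_1\cup\{B\in[m]^{(k-1)}:h(B)\in R_2\},\\
X&=X_1\cup\{B\in[m]^{(k)}:|h(B)|<k\text{ or }h(B)\in X_2\}.
\end{aligned}$$

By (T4), the expected densities are at most $6d/k$ and $1/25+1/(2k)$. Fix $h$ for which both densities are at most three times these bounds.

Given $W$, join adjacent members whose ridge lies in $R$. This graph has maximum degree at most $4d$. Apply Lemma E.3.

A part $Y$ of the first type is admissible for $N=m$. In a part of the second type, any two labels occur together in a member, so $h$ is injective on $\bigcup Y$. Its image is then an admissible copy of $Y$ for $N=k^3$. In both cases, $|\partial Y\cap R|\ge c_0d|Y|$.

Each set counted here either belongs to $\partial W$ and is counted once, or is the ridge of a cut edge and is counted twice. Therefore, for large $C_1$,

$$|\partial W\cap R|\ge\big(c_0d-4-2\log(32ds^2)\big)|W|>|W|.\qquad∎$$

### E.4. The Recursion

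Call a non-empty thin family $Z$ *almost closed* if $|Z|\le n^5$ and there is a label $u$ such that $B-i\notin\partial Z$ for all $B\in Z$ and $i\in B\setminus\{u\}$. The members of $V(P)$ containing a facet label $u$ form such a family if there are at most $n^5$ of them.

Let $\sigma_j$ be the least density of a subfamily of $[m]^{(j)}$ meeting every almost closed family of $j$-sets. We prove that, for $\sqrt n\le j\le n$,

$$\sigma_j\le O\!\left(\frac{\log(2\log_n m)}j\right)+\frac14\sigma_{\lceil j/2\rceil}. \tag{5}$$

Put $k=\lfloor j/2\rfloor$. For large $n$, we have $n^5\le k^{11}$, $\ln m\le k^{1/3}$, and $\log_k m\le3\log_n m$. Take $(R,X)$ from Lemma E.4 and a family $\Gamma'$ attaining $\sigma_{j-k}$. Include a $j$-set in $\Gamma$ if either

- its $k-1$ smallest labels form a member of $R$, or
- its $k$ smallest labels form a member of $X$ and its remaining labels form a member of $\Gamma'$.

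Relabelling $(R,X)$ and $\Gamma'$ by two independent random permutations preserves their properties. The expected density of $\Gamma$ is then at most the right side of (5). Fix a relabelling attaining this bound.

Let $Z$ be almost closed, with distinguished label $u$. Choose $B^*\in Z$ whose $k$-th smallest label $v$ is minimal. Every member of $Z$ then has at most $k$ labels in $[v]$. Define

$$K=B^*\setminus[v],\qquad W=\{T\in[v]^{(k)}:T\cup K\in Z\}.$$

The family $W$ is non-empty and thin.

**Case 1: Some $T\in W$ belongs to $X$.** The family $\{B\setminus T:T\subseteq B\in Z\}$ is almost closed, and all its labels exceed $v$. It meets $\Gamma'$, so $Z$ meets $\Gamma$.

**Case 2: $W$ avoids $X$.** Lemma E.4 gives more than $|W|$ sets in $\partial W\cap R$. At most $|W|$ arise by dropping $u$, so one has the form $T-i$ with $T\in W$ and $i\ne u$. Since $Z$ is almost closed, it contains a second member $(T-i+i')\cup K$. We have $i'>v$, since otherwise $T-i$ would lie in two members of $W$. The $k-1$ smallest labels of this member form $T-i\in R$, so again $Z$ meets $\Gamma$.

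This proves (5). Iterate it along $j=\lceil n/2^i\rceil$ until $j<\sqrt n$, and then use $\sigma_j\le1$. At that point $4^{-i}<1/n$, so

$$\sigma_n\le O\!\left(\frac{\log(2\log_n m)}n\right)\sum_{i\ge0}2^{-i}+\frac1n .$$

Since $4n^4\ln m\le n^5$, Lemma D.1 completes the proof of Theorem 3.3. ∎

## F. Proof of Theorem 3.6 (Universal Approximation)

A point that is strictly feasible at one input remains so at nearby inputs. A finite partition of unity therefore gives a continuous $g$ with $A(x)g(x)<b(x)$ throughout $\mathcal X$.

Let $f_t$ be a continuous feasible target. For $0<\eta<1$, the function $g_\eta=(1-\eta)f_t+\eta g$ is strictly feasible, with a uniform positive margin by compactness. Since $A$ is bounded on $\mathcal X$, every sufficiently close uniform approximation $f_\theta$ of $g_\eta$ is feasible, and the layer returns it unchanged. Finally, $g_\eta\to f_t$ uniformly as $\eta\to0$. ∎
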